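# When Must a Well-Posed Variational Condition Be a Variational Inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality with a continuous, strongly monotone function has exactly one solution for each right-hand side, and that solution is Lipschitzian in the right-hand side. We ask whether a variational condition over a nonconvex subset of $\mathbb R^n$ can be well posed in this global sense. For closed, Clarke regular sets we show that it cannot if the function is monotone and affine, whether or not its matrix is symmetric. This is a converse, with respect to the set, of Stampacchia's theorem. Among matrices of rank at least three, exactly those with semidefinite symmetric part force convexity in this way. Every monotone Lipschitzian function also does so, provided that the closed convex hull of the set contains no line. For compact sets of positive reach, uniqueness alone forces convexity, for any continuous function. However, we exhibit a strongly monotone cubic function on $\mathbb R^3$ whose variational condition over the exterior of a paraboloid is well posed.

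**Key words:** Convexity, Nondegeneracy, Stampacchia theorem, Strong regularity, Variational condition

## 1. Introduction

This paper studies the global solvability of the variational condition

$$y\in f(x)+N_S(x), \tag{1.1}$$

in which $S$ is a nonempty closed subset of $\mathbb R^n$, $f$ maps $\mathbb R^n$ to itself, and $y\in\mathbb R^n$ is a parameter. Here $N_S(x)$ is the normal cone of [14, Definition 6.3]. A vector $v$ is a *regular normal* to $S$ at $x$ if $\langle v,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in S$. We call $S$ *regular* (in the sense of Clarke) if all of its normals are regular. The examples of most interest are the sets

$$S=\{x\in P\mid h(x)\in Q\}, \tag{1.2}$$

where $P$ and $Q$ are polyhedral convex sets, $h:\mathbb R^n\to\mathbb R^m$ is $C^2$, and the representation is nondegenerate.

Robinson [12, 13] showed that over such sets a variational condition behaves locally like a variational inequality, although $S$ need not be convex. If a certain normal map is a homeomorphism, then the solution is locally unique and Lipschitzian, and for smooth enough data a linearization method finds it at a superlinear rate. In the example of [13], where $f(x)=x$ and $S=\{x\in\mathbb R^2\mid x_1\le x_2^2/2\}$, this behavior is only local. For $y=(5,0)$ the method finds the origin, but $(4,\pm\sqrt8)$ are also solutions.

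We ask whether a better choice of $f$ could make the behavior global. Call $(f,S)$ *well posed* if (1.1) has exactly one solution $\sigma(y)$ for every $y$, and $\sigma$ is Lipschitzian on $\mathbb R^n$. By Stampacchia's theorem [16], this holds if $S$ is convex and $f$ is given by a positive definite matrix, symmetric or not. *Can it hold when $S$ is not convex?* We obtain three answers.

- If $S$ is compact and has positive reach, it cannot, for any continuous $f$ (Theorem 3.1).
- If $S$ is regular and possibly unbounded, it cannot for any monotone affine $f$, nor for two larger classes of monotone Lipschitzian problems (Theorem 4.1). This is the main result.
- If $S$ is the set of Robinson's example rotated about its axis, it can, with a strongly monotone polynomial $f$ (Theorem 5.1).

The closest earlier results concern gradients. The Bunt–Motzkin theorem says that a closed subset of $\mathbb R^n$ with unique nearest points is convex, and Bauschke, Wang, Ye and Yuan [2, Theorem 4.7] extended it to Bregman distances. Their result settles our question, without any Lipschitz hypothesis, when $f$ is the gradient of a strongly convex function. It rests on the monotonicity of a map of minimizers, which has no counterpart when $f$ is not a gradient. Phat and Rockafellar [9] give convexity criteria based on the sign of a local modulus. Ernst and Théra [5] prove a converse of the Lions–Stampacchia theorem that keeps the sets convex and characterizes the operator. We know of no earlier result deducing convexity of the set from well-posedness with a nonsymmetric matrix.

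The nonsymmetric case is harder because the usual pointwise obstruction disappears. At a smooth boundary point, Robinson's condition asks that $f_x+qh_{xx}$ be nonsingular on the tangent space, where $q>0$ is the multiplier. If $f_x$ is symmetric and positive definite, any negative curvature violates this for some $q$. But if these two forms on a tangent plane are $\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$ and $-I$, the determinant is $(1-q)^2+1$, which never vanishes. Our proof finds the obstruction at infinity instead.

Section 2 recalls the local theory and connects it with well-posedness. Sections 3 and 4 treat bounded and unbounded sets respectively. Section 5 gives the examples, determines which matrices of rank at least three force convexity, and lists the questions that we leave open.

## 2. Review of local regularity

This section collects the facts that we need about (1.2), and shows when the local conclusions of [13] become global. Throughout the paper the norm is Euclidean, $\Pi_E$ is the nearest-point map of a set $E$, and $E^\circ=\{v\mid\langle v,x\rangle\le0\text{ for all }x\in E\}$.

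The representation (1.2) is *nondegenerate* at $x\in S$ if

$$h_x(x)[\operatorname{lin}T_P(x)]-\operatorname{lin}T_Q(h(x))=\mathbb R^m, \tag{2.3}$$

where $T$ denotes the tangent cone and lin the lineality space. If (2.3) holds throughout $S$, then $S$ is regular and prox-regular [14, Theorem 6.14, Proposition 13.32]. If $S$ is also compact, then it has *positive reach*: $\Pi_S$ is single-valued at all points within some positive distance of $S$ [10].

Let $x_0$ solve (1.1) for $y=y_0$. We say that (1.1) is *strongly regular* at $(x_0,y_0)$ with modulus $\lambda$ if, for some neighborhoods $X$ of $x_0$ and $Y$ of $y_0$, it has exactly one solution in $X$ for each $y\in Y$, and this solution is Lipschitzian on $Y$ with modulus $\lambda$.

Suppose that $f$ is $C^1$ and that (2.3) holds at $x_0$, and let $q$ be the unique multiplier. Put

$$L=f_x(x_0)+qh_{xx}(x_0),\qquad K=\{z\in T_S(x_0)\mid\langle f(x_0)-y_0,z\rangle=0\}.$$

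By [13, Theorem 2.1], strong regularity holds if the normal map $L_K=L\circ\Pi_K+I-\Pi_K$ is a homeomorphism. We call this the *normal-map condition*.

The passage from local to global is a standard continuation argument; compare [11].

PROPOSITION 2.1. *Let $S$ be closed and connected, let $f$ be continuous, and suppose that* (1.1) *is strongly regular at every solution pair. If $S$ is compact, then* (1.1) *has exactly one solution for each $y$. If instead a single modulus serves at all pairs, then $(f,S)$ is well posed.*

*Proof.* The set $\Gamma$ of solution pairs $(x,y)$ is closed. It is connected, since it contains the segment from each such pair to $(x,f(x))$. Strong regularity makes the projection $(x,y)\mapsto y$ a local homeomorphism on $\Gamma$.

Under either hypothesis, a lift of a line segment that is defined on $[0,t)$ has a cluster point in $\Gamma$ at $t$, and therefore extends. Thus all line segments lift. Lifting those that issue from one point produces a continuous section of the projection over $\mathbb R^n$. Its image is open and closed in $\Gamma$, so it is all of $\Gamma$. Finally, a uniform local modulus on $\mathbb R^n$ is a global one. □

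## 3. Bounded sets

This section shows that a bounded nonconvex set of positive reach admits no function for which solutions are always unique. We reduce the statement to a version of the Chern–Lashof convexity theorem [3], and prove that version by a classical type of argument using acyclic sections; compare [6].

THEOREM 3.1. *Let $S$ be a nonempty compact set of positive reach, and let $f$ be continuous. If* (1.1) *has at most one solution for each $y$, then $S$ is convex.*

*Proof.* By [7, Theorem 4.8] there is an $r>0$ such that $\Pi=\Pi_S$ is Lipschitzian on $U=\{p\mid\operatorname{dist}(p,S)<r\}$, and such that for $x\in S$ and $\|v\|<r$ we have $v\in N_S(x)$ exactly when $\Pi(x+v)=x$.

Let $G=I-\Pi$. For $\epsilon>0$ the map $G+\epsilon f\circ\Pi$ is injective on $U$. Indeed, if it takes the value $\epsilon y$ at $p$, then $\Pi(p)$ solves (1.1), and this determines $\Pi(p)$, then $G(p)$, and then $p$.

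By Rademacher's theorem and the area formula, for almost every $v$ the map $G$ has a nonsingular derivative at each point of $G^{-1}(v)$. On small balls about such points $G$ has degree $\pm1$ at $v$, and so does $G+\epsilon f\circ\Pi$ for small $\epsilon$. Hence $G^{-1}(v)$ has at most one point. Consequently there is a dense cone of vectors $v$, which we call *generic*, each of which is normal to $S$ at only one point $x_v$. That point maximizes $\langle v,\cdot\rangle$ on $S$.

Write $S(v,\alpha)=\{x\in S\mid\langle v,x\rangle\ge\alpha\}$. We claim that this set is contractible if $v$ is generic and $\alpha<\langle v,x_v\rangle$. Scale so that $\|v\|<r$, and let $H_t(x)=\Pi(x+tv)$ for $x\in S$ and $0\le t\le1$. Since $\|H_t(x)-x-tv\|\le t\|v\|$, we have

$$\|H_t(x)-x\|^2\le2t\langle v,H_t(x)-x\rangle .$$

Thus $H_t$ maps $S(v,\alpha)$ into itself, and $H_1$ strictly increases $\langle v,\cdot\rangle$ except at its only fixed point $x_v$. By compactness the iterates $H_1^k$ converge uniformly to $x_v$. Each is homotopic to the identity in $S(v,\alpha)$, and for large $k$ the homotopy $\Pi((1-t)H_1^k(x)+tx_v)$ completes the contraction. In particular, $S$ itself is contractible.

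Next let $v$ be arbitrary and $S(v,\alpha)$ nonempty. Choose generic $v_j$ with $|\langle v_j-v,x\rangle|\le2^{-j-2}$ on $S$. The contractible compact sets $S(v_j,\alpha-2^{-j})$ decrease to $S(v,\alpha)$, which is therefore acyclic in Čech cohomology.

Suppose finally that $c\in(\operatorname{conv}S)\setminus S$, and let

$$Z=\{(x,v)\mid x\in S,\ \|v\|=1,\ \langle v,x-c\rangle\ge0\}.$$

The fibers of $Z$ over $S$ are closed hemispheres. Its fibers over the unit sphere are the sets $S(v,\langle v,c\rangle)$, which are nonempty and acyclic. By the Vietoris–Begle theorem [15, Section 6.9], a continuous surjection of compact metric spaces with acyclic fibers induces an isomorphism in Čech cohomology. So $S$ has the cohomology of a sphere, which contradicts its contractibility. □

## 4. Unbounded sets

This section proves the main theorem.

THEOREM 4.1. *Let $S$ be a nonempty closed regular subset of $\mathbb R^n$. Let $f$ be Lipschitzian on $\mathbb R^n$, with $f$ or $-f$ monotone. Assume that one of the following holds:*

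(a) *$f(x)=\nabla F(x)+Cx$ for a $C^1$ function $F$ and a skew-symmetric matrix $C$, as is the case whenever $f$ is affine;*

(b) *the closed convex hull of $S$ contains no line.*

*If $(f,S)$ is well posed, then $S$ is convex.*

The argument has three steps. First we isolate properties of the graph of $N_S$ that survive a passage to the limit. Then we shrink that graph toward the origin and show that the limit is the graph of the normal-cone map of a convex cone. Finally we use that cone to prove that $S$ is convex.

For a Lipschitzian $f$, call a set $\Lambda\subset\mathbb R^n\times\mathbb R^n$ *admissible for $f$* if it has the following properties.

(A1) If $(x,v)\in\Lambda$ and $t\ge0$, then $(x,tv)\in\Lambda$.

(A2) The map $(x,v)\mapsto f(x)+v$ is a bijection of $\Lambda$ onto $\mathbb R^n$, with a Lipschitzian inverse $\Sigma$.

(A3) There is a $\kappa$ such that for all $(x,v)$ and $(x',v')$ in $\Lambda$,

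$$|\langle v,x'-x\rangle|\le\kappa\|x'-x\|\,\|v'-v\|. \tag{4.4}$$

By (A2), such a set is closed. We write $D$ and $R$ for its projections on the first and second factors. The set $D=\{x\mid(x,0)\in\Lambda\}$ is closed, and $R$ is a cone.

LEMMA 4.2. *If $S$ is closed and regular, $f$ is Lipschitzian, and $(f,S)$ is well posed, then the graph of $N_S$ is admissible for $f$.*

*Proof.* Only (A3) needs proof, since $\Sigma(y)=(\sigma(y),y-f(\sigma(y)))$. Let $\lambda$ and $\ell$ be Lipschitz moduli of $\Sigma$ and $f$. Given $(x,v)=\Sigma(y)$ and $(x',v')=\Sigma(y')$, put $(x(s),v(s))=\Sigma(y+s(y'-y))$.

Wherever $\dot x(s)$ exists, both $\pm\dot x(s)$ are tangent to $S$, so regularity gives $\langle v(s),\dot x(s)\rangle=0$. Hence

$$|\langle v,x'-x\rangle|=\Big|\int_0^1\langle v-v(s),\dot x(s)\rangle\,ds\Big|\le\tfrac12\lambda^2\|y'-y\|^2\le\lambda^2\big(\ell^2\|x'-x\|^2+\|v'-v\|^2\big).$$

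Apply this with $tv$ and $tv'$ in place of $v$ and $v'$, divide by $t$, and take the infimum over $t>0$. The result is (4.4) with $\kappa=2\lambda^2\ell$. □

A limit of such graphs is not known in advance to be the graph of a normal-cone map. The next lemma shows that it still contains the regular normals of $D$ and, in one important case, those of $R$ as well.

LEMMA 4.3. *Let $f$ be Lipschitzian and strongly monotone, and let $\Lambda$ be admissible for $f$.*

(i) *If $w$ is a regular normal to $D$ at $x_0$, then $(x_0,w)\in\Lambda$.*

(ii) *Suppose that $(0,v)\in\Lambda$ for every $v\in R$. Then $\langle x,v\rangle=0$ on $\Lambda$. Moreover, if $z$ is a regular normal to $R$ at $v_0$, then $(z,v_0)\in\Lambda$.*

*Proof.* Let $\mu>0$ be a modulus of strong monotonicity of $f$.

For (i), define $(x_t,v_t)\in\Lambda$ for $t>0$ by $(x_t,tv_t)=\Sigma(f(x_0)+tw)$. As $\Sigma(f(x_0))=(x_0,0)$, we have $x_t-x_0=O(t)$, and $v_t$ is bounded. Let $t\to0$ along a sequence for which $v_t$ has a limit $v$. Then $(x_0,v)\in\Lambda$, and (4.4) gives $\langle v_t,x_t-x_0\rangle=o(t)$. Since $f(x_t)-f(x_0)=t(w-v_t)$ and $w$ is a regular normal,

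$$\mu\|x_t-x_0\|^2\le t\langle w-v_t,x_t-x_0\rangle\le o(t^2).$$

Thus $x_t-x_0=o(t)$, so $w-v_t\to0$ and $v=w$.

For (ii), the orthogonality follows by applying (4.4) to $(x,v)$ and $(0,v)$. Now define $(x_t,v_t)\in\Lambda$ by $(x_t,v_t/t)=\Sigma(f(z)+v_0/t)$. As $\Sigma(f(0)+v_0/t)=(0,v_0/t)$, the points $x_t$ are bounded, and so

$$v_t-v_0=t(f(z)-f(x_t))=O(t).$$

Let $t\to0$ along a sequence for which $x_t$ has a limit $x$. Then $(x,v_0)\in\Lambda$. Orthogonality and (4.4) give

$$\langle x_t,v_t-v_0\rangle=-\langle v_0,x_t-x\rangle=o(t).$$

Since $z$ is a regular normal to $R$ at $v_0$,

$$t\mu\|z-x_t\|^2\le\langle z-x_t,v_t-v_0\rangle\le o(t),$$

and therefore $x=z$. □

We shall twice use a familiar invariance property of a nonempty closed set $E$:

$$\langle v,k\rangle\le0\ \text{ for all regular normals } v\text{ of }E\quad\Longrightarrow\quad E+k\subset E. \tag{4.5}$$

To see this, fix $x\in E$ and let $p$ be a point of $E$ nearest to $x+sk$. The upper right derivative of $s\mapsto\operatorname{dist}(x+sk,E)^2$ is at most $2\langle x+sk-p,k\rangle\le0$, so this function vanishes for $s\ge0$.

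For the second step, let $f$ and $\Lambda$ be as in Lemma 4.3, with $0\in D$ and $f(0)=0$. Given $r_j\to\infty$, define

$$f_j(x)=f(r_jx)/r_j,\qquad\Sigma_j(y)=\Sigma(r_jy)/r_j,\qquad\Lambda_j=\Lambda/r_j .$$

Then $\Lambda_j$ is admissible for $f_j$, and all the moduli are independent of $j$. Along a subsequence, $f_j$ and $\Sigma_j$ converge locally uniformly to maps $f_\infty$ and $\Sigma_\infty$. We call $\Lambda_\infty=\Sigma_\infty(\mathbb R^n)$ a *limit at infinity* of $\Lambda$, and write $D_\infty$ for its first projection.

The identity $(x_j,v_j)=\Sigma_j(f_j(x_j)+v_j)$ on $\Lambda_j$ shows that $\Lambda_\infty$ consists exactly of the limits of convergent sequences $(x_j,v_j)\in\Lambda_j$. Hence $\Lambda_\infty$ is admissible for $f_\infty$, which is Lipschitzian and strongly monotone. By (A1) we also have $\Lambda_j=\{(x/r_j,v)\mid(x,v)\in\Lambda\}$. Therefore, with $\Omega=\operatorname{cl}R$,

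$$\{0\}\times\Omega\subset\Lambda_\infty\subset\mathbb R^n\times\Omega, \tag{4.6}$$

and both parts of Lemma 4.3 apply to $\Lambda_\infty$.

THEOREM 4.4. *Let $\Lambda$ be admissible for a Lipschitzian, strongly monotone $f$, with $0\in D$ and $f(0)=0$. Suppose that $f$ satisfies* (a)*, or that $D$ satisfies* (b)*. Then every limit at infinity of $\Lambda$ is the graph of $N_M$, where $M=\Omega^\circ$.*

In case (a) we minimize a Fenchel gap function, of the kind used by Auchmuty [1]. The idea that a stationary point of such a function must be complementary goes back to Dorn [4]. Here the two sets over which we minimize are not known to be convex, and the injectivity in (A2) takes the place of convexity.

*Proof.* It suffices to prove that

$$\langle x_0,v_0\rangle\le0\quad\text{for all }x_0\in D_\infty,\ v_0\in\Omega. \tag{4.7}$$

Indeed, (4.7) and orthogonality place $\Lambda_\infty$ in the graph of $N_M$. The map $(x,v)\mapsto f_\infty(x)+v$ is injective on that graph by strong monotonicity, and it already carries $\Lambda_\infty$ onto $\mathbb R^n$. So the two sets coincide.

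*Case* (a). A locally uniform limit of continuous gradients is a gradient, so $f_\infty=\nabla F_\infty+C$. The function $F_\infty$ is strongly convex with a Lipschitzian gradient, and hence so is its conjugate $F_\infty^*$. Put $y=\nabla F_\infty(x_0)-Cx_0+v_0$ and

$$\Psi(x,v)=F_\infty(x)-\langle y,x\rangle+F_\infty^*(y+Cx-v).$$

Fenchel's equality and $\langle Cx,x\rangle=0$ show that

$$\Psi(x,v)=-\langle x,v\rangle\quad\text{whenever}\quad\nabla F_\infty(x)=y+Cx-v. \tag{4.8}$$

The function $\Psi$ is coercive, so it has a minimizer $(x,v)$ on the closed set $D_\infty\times\Omega$. Define $z$ and $u$ by

$$\nabla F_\infty(z)=y+Cx-v,\qquad u=y+Cz-\nabla F_\infty(x).$$

Then $\nabla\Psi(x,v)=-(u,z)$. Thus $u$ is a regular normal to $D_\infty$ at $x$, and $z$ is a regular normal to $\Omega$ at $v$. By Lemma 4.3, both $(x,u)$ and $(z,v)$ belong to $\Lambda_\infty$. But

$$f_\infty(x)+u=y+Cx+Cz=f_\infty(z)+v,$$

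so $(x,u)=(z,v)$ by (A2). Now (4.8) and orthogonality show that the minimum value of $\Psi$ is zero. By the choice of $y$, (4.8) also applies at $(x_0,v_0)$, and this proves (4.7).

*Case* (b). The set $D_\infty$ lies in the recession cone of the closed convex hull of $D$. That cone is pointed, so $W=D_\infty^\circ$ has an interior point $w$. By Lemma 4.3(ii) all regular normals of $\Omega$ lie in $D_\infty$, so (4.5) gives $\Omega+W\subset\Omega$. The half-line $\{v_0+tw\mid t>0\}$ therefore lies in $\operatorname{int}\Omega$, and it meets $W$ for large $t$.

We shall show that $W\cap\operatorname{int}\Omega$ is open. Since $W$ is closed, the entire half-line then lies in $W$, so $v_0\in W$, which is (4.7).

First, if $(x,v)\in\Lambda_\infty$ and $v\in\operatorname{int}\Omega$, then $x=0$. This is because $f_\infty(x)+tv\in\Omega$ for large $t$, and the points $(x,tv)$ and $(0,f_\infty(x)+tv)$ of $\Lambda_\infty$ then have the same image in (A2).

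Now let $p\in W$, and suppose that the open ball of radius $2\delta$ about $p$ lies in $\Omega$. Take $\|p'-p\|<\delta$ and $s>0$, and let $x$ be a point of $D_\infty$ nearest to $sp'$. By Lemma 4.3(i) we have $(x,p'-x/s)\in\Lambda_\infty$, and orthogonality yields

$$\|x\|^2=s\langle p',x\rangle\le s\langle p'-p,x\rangle\le s\delta\|x\|.$$

Hence $p'-x/s\in\operatorname{int}\Omega$, so $x=0$. This means that $2s\langle p',x'\rangle\le\|x'\|^2$ for all $x'\in D_\infty$. Letting $s\to\infty$ gives $p'\in W$, as required. □

The third step returns from the limit to the original set.

*Proof of Theorem* 4.1. By Lemma 4.2 the graph $\Lambda$ of $N_S$ is admissible for $f$, with $D=S$. We make three reductions, each of which preserves (a) and (b).

- If it is $-f$ that is monotone, replace $f$ by $-f$ and $\Lambda$ by $\{(x,-v)\mid(x,v)\in\Lambda\}$. From here on we use only admissibility and the fact that $D=S$.
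- Replace $f$ by $f+\epsilon I$ for a small $\epsilon>0$. This composes the map in (A2) with the identity plus a contraction, so $\Lambda$ remains admissible, and $f$ is now strongly monotone.
- Translate $S$ and the argument of $f$, and add a constant to $f$, so that $0\in S$ and $f(0)=0$.

Let $M=\Omega^\circ$ and $E=\operatorname{lin}M$. By Lemma 4.3(i) all regular normals of $S$ lie in $\Omega$, so (4.5) gives

$$S+M\subset S. \tag{4.9}$$

In particular $S=E+S_0$, where $S_0=S\cap E^\perp$.

Let $w\in\operatorname{ri}M^\circ$. Then $w\perp E$, and $\langle w,e\rangle<0$ for every nonzero $e\in M\cap E^\perp$. If $x_j\in S_0$ and $\|x_j\|\to\infty$, then Theorem 4.4, applied along subsequences of $r_j=\|x_j\|$, shows that every cluster point of $x_j/\|x_j\|$ lies in $M\cap E^\perp$. Hence $-\langle w,\cdot\rangle$ is coercive on $S_0$, and $\langle w,\cdot\rangle$ attains its maximum over $S$ at some $x_w$.

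Lemma 4.3(i) gives $(x_w,w)\in\Lambda$. Using (4.4) with equal second components, we conclude that

$$(x,w)\in\Lambda,\quad w\in\operatorname{ri}M^\circ\quad\Longrightarrow\quad\langle w,x\rangle=\max_{x'\in S}\langle w,x'\rangle. \tag{4.10}$$

Now fix $c\in\operatorname{conv}S$ and $w\in\operatorname{ri}M^\circ$. For $\delta>0$ the $C^1$ function

$$\tfrac12\operatorname{dist}(c-x,M)^2-\delta\langle w,x\rangle$$

is invariant under translations in $E$ and coercive on $S_0$, so it has a minimizer $x$ on $S$. Its negative gradient there is

$$v=\Pi_{M^\circ}(c-x)+\delta w\in\operatorname{ri}M^\circ .$$

This is a regular normal to $S$ at $x$, so Lemma 4.3(i) and (4.10) give $\langle v,c-x\rangle\le0$. Together with (4.9), this yields

$$\operatorname{dist}(c,S)^2\le\operatorname{dist}(c-x,M)^2=\langle\Pi_{M^\circ}(c-x),c-x\rangle\le\delta\langle w,x-c\rangle\le\delta\langle w,x_w-c\rangle .$$

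Letting $\delta\to0$ shows that $c\in S$. □

Combining Theorems 3.1 and 4.1 with Section 2 gives a limit on how widely the hypotheses of the linearization method can hold.

COROLLARY 4.5. *Let $S$ be a connected nonconvex set with a representation* (1.2) *that is nondegenerate at every point, and let $f$ be $C^1$.*

(i) *If $S$ is bounded, then the normal-map condition fails at some solution pair of* (1.1).

(ii) *Suppose that $f$ is monotone and Lipschitzian, and that either $f$ is affine or $P$ contains no line. Then either the normal-map condition fails at some solution pair, or no single modulus of strong regularity serves at all pairs.*

## 5. Examples

This section shows that nonconvex well-posed problems exist, and that monotonicity and the two Lipschitz hypotheses cannot simply be dropped from Theorem 4.1. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and rotate the set of [13, Section 5] about its axis to obtain

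$$S=\{(u,w)\mid w\le\tfrac12|u|^2\}. \tag{5.11}$$

THEOREM 5.1. *The function*

$$f(u,w)=\big((1+i)(1+|u|^2)u,\ w\big)$$

*is strongly monotone on $\mathbb R^3$. For the set* (5.11) *and its boundary $\partial S$, both $(f,S)$ and $(f,\partial S)$ are well posed.*

*Proof.* Write $s=|u|^2$. In the radial and tangential directions, the derivative of the first component of $f$ has the matrix

$$\begin{pmatrix}1+3s&-1-s\\1+3s&1+s\end{pmatrix},$$

whose symmetric part is $I+s\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$. Thus $f$ is strongly monotone with modulus 1.

For $y=(\eta,\tau)$, the condition (1.1) reads

$$\eta=[(1+i)(1+s)-q]u,\qquad\tau=w+q. \tag{5.12}$$

Feasibility and complementarity are equivalent to

$$q=0,\qquad q=\tau-s/2,\qquad q=\max\{0,\tau-s/2\}$$

when the underlying set is $\mathbb R^3$, $\partial S$, or $S$ respectively. In each case it remains to solve $\eta=G(u,\tau)$, where

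$$G(u,\tau)=[a+i(1+s)]u,\qquad a=1+s-q .$$

For fixed $\tau$ the function $a$ is continuous and piecewise affine in $s$, with slope $\beta\in\{1,3/2\}$. Therefore, except at a possible breakpoint,

$$J:=\frac{\partial|G|^2}{\partial s}=a^2+2\beta as+3s^2+4s+1\ge\tfrac16(1+s^2+a^2). \tag{5.13}$$

The map $G(\cdot,\tau)$ rotates and dilates each circle about the origin. By (5.13) the radius of the image increases strictly from $0$ to $\infty$. Hence in all three cases there is exactly one solution.

In the first two cases $G$ is smooth, and polar coordinates show that $\det G_u=J$. With absolute implied constants we have $\|G_u\|=O(1+s+|a|)$, and so

$$\|G_u^{-1}\|=\|G_u\|/J=O\big((1+s)^{-1}\big).$$

As $|G_\tau|\le|u|$, the derivative of $u$ with respect to $y$ is $O((1+|u|)^{-1})$. Since $w$ is either $\tau$ or $|u|^2/2$, its derivative is also bounded. Thus the solution maps $\sigma_0$ for $\mathbb R^3$ and $\sigma_1$ for $\partial S$ are Lipschitzian.

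The solution map $\sigma$ for $S$ agrees at each $y$ with one of these. The sets $\{\sigma=\sigma_0\}$ and $\{\sigma=\sigma_1\}$ are closed, because $N_S$ has a closed graph. A segment with one endpoint in each set therefore contains a point of both, and it follows that $\sigma$ is Lipschitzian. □

In this example the normal-map condition holds at every solution. For the set $S$ with $q=0$, the operator $L$ is positive definite. In the other cases $K$ is the tangent plane to $\partial S$, and the matrix of $L$ on that plane, in the coordinate $u$, is the nonsingular matrix $G_u$ of the second case above. By [13, Theorem 4.3], the linearization method therefore converges locally and superlinearly to the unique solution for every $y$.

The set $\partial S$ satisfies (b), so Theorem 5.1 shows that in that case of Theorem 4.1 we cannot omit the Lipschitz continuity of $f$. Nor can we omit that of $\sigma$. For the monotone linear function $f(u,w)=(iu,0)$ on $\partial S$, the condition (1.1) reduces to $\eta=(i-\tau)u$, which has a unique solution depending analytically on $y$. The lines $f(x)+N_{\partial S}(x)$ here form the well-known affine Hopf fibration of $\mathbb R^3$; see [8].

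The last theorem shows that for linear functions of rank at least three the monotonicity hypothesis is exact.

THEOREM 5.2. *Let $A$ be an $n\times n$ matrix of rank at least three. The following are equivalent.*

(i) *Every nonempty closed regular set $S$ for which $(A,S)$ is well posed is convex.*

(ii) *$A+A^T$ is positive semidefinite or negative semidefinite.*

*Proof.* Theorem 4.1 shows that (ii) implies (i). Suppose that (ii) fails, and write $A=B+C$ with $B$ symmetric and $C$ skew-symmetric.

We first find a plane on which the bilinear form of $A$ has negative determinant. If $\langle Bp,p\rangle>0>\langle Bd,d\rangle$, the determinant in the basis $p,d$ is

$$\langle Bp,p\rangle\langle Bd,d\rangle-\langle Bp,d\rangle^2+\langle Cp,d\rangle^2 .$$

If no suitable plane exists, then $\langle Cp,d\rangle\ne0$ for all such $p$ and $d$. It follows that $B$ is not definite on any plane, so $B$ has rank two. For $z\in\ker B$ we may replace $p$ by $p+tz$ for any real $t$, which forces $\langle Cz,d\rangle=0$. As $d$ ranges over an open set, $Cz=0$. Thus $\ker B\subset\ker A$, contrary to the assumption on the rank.

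In a plane with negative determinant, choose a basis with

$$\langle Ae_1,e_1\rangle=1,\qquad\langle Ae_2,e_1\rangle=0,\qquad\langle Ae_2,e_2\rangle=-1,$$

and put $c=\langle Ae_1,e_2\rangle$. Take $\epsilon>0$ with $|c|\epsilon+\epsilon^2\le1/2$, let $g(t)=\epsilon\sqrt{1+t^2}$, and define

$$S=\{x_1e_1+x_2e_2\mid x_1\le g(x_2)\}.$$

This set is nonconvex and has a nondegenerate representation (1.2). With $y_j=\langle y,e_j\rangle$, the condition (1.1) is equivalent to $x_1=\min\{y_1,g(x_2)\}$ together with

$$-y_2=x_2-c\min\{y_1,g(x_2)\}+\max\{0,y_1-g(x_2)\}\,g'(x_2).$$

The right side is Lipschitzian in $y_1$ with modulus $|c|+\epsilon$. It is locally Lipschitzian in $x_2$, and since $g''>0$ its derivative in $x_2$ is almost everywhere at least $1-|c|\epsilon-\epsilon^2\ge1/2$. Hence $(A,S)$ is well posed, and (i) fails. □

We have not settled three related questions. We do not know whether Theorem 4.1 holds for every monotone Lipschitzian $f$ when neither (a) nor (b) is assumed. For a positive definite nonsymmetric matrix and an unbounded set, we do not know whether unique solvability alone forces convexity. Finally, our limit arguments use finite dimensionality, so they leave open the corresponding converse of Stampacchia's theorem in Hilbert space.
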